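# A Bicriteria Approximation Scheme for Boolean Matrix Factorization with Bounded Overlap and Unbounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Chen and Xu analysed binary matrix factorization for noiseless data with disjoint complexes. This paper treats arbitrary noise and any number of overlapping complexes. Fix $t$ and $\varepsilon>0$. Given a binary matrix and an integer $m$, consider the best Boolean factorization with $m$ factors in which each row and column belongs to at most $t$ factors. We give a deterministic polynomial-time algorithm that comes within a factor $1+\varepsilon$ of its error. The output may use $Km$ factors and overlap $K$, for a very large constant $K=K(t,\varepsilon)$. For $t\ge14$, neither relaxation can be removed unless P = NP. The approximation guarantee also holds for symmetric factorizations of graphs, and hence for overlapping correlation clustering.

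## 1 The Factorization Problem for Overlapping Complexes under Arbitrary (*add*, *del*)

In the benchmark of [1, 2], proteins that share a complex are linked, and then edges are added and deleted. The task is to explain the resulting matrix by complexes. The analysis of the BYY-BMF algorithm in [1] covers unaltered data in which each protein has one complex. We allow arbitrary alterations, complexes of any sizes, and up to $t$ complexes per protein.

Identify an $n\times N$ binary matrix with its set of ones. A Boolean factorization $\boldsymbol A\circ Y$ is then a union of *rectangles* $L_j\times R_j$, one per factor. Its *rank* is the number of rectangles. Its *overlap* is the largest number of them that share a row or share a column. An *$(m,t)$-matrix* is one that has a factorization of rank at most $m$ and overlap at most $t$. For data $X$ and a weight $\omega\in(0,1)$, the error of $M$ is

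$$Err_X(M)=\omega|M\setminus X|+(1-\omega)|X\setminus M|=(1-\omega)|X|+\langle\omega-X,M\rangle. \tag{1}$$

We omit the subscript when it is clear. For $\omega=1/2$, this is half the number of wrong entries. Suppose instead that zeros and ones are flipped independently with probabilities $a,d>0$, where $a+d<1$. Then minimizing eq.(1) with $\frac{\omega}{1-\omega}=\ln\frac{1-a}{d}\big/\ln\frac{1-d}{a}$ maximizes the likelihood.

Earlier results fall into three groups.

- **Disjoint complexes.** With $t=1$ and unrestricted $m$, the problem is bipartite correlation clustering. Ratios 4 and 3 were obtained in [3, 4], and a ratio logarithmic in the asymmetry of the costs in [5]. Much better constants are known for the symmetric version [6, 7].
- **Fixed rank.** The closest results are the approximation schemes of [8, 9]. Their running times are doubly exponential in $m$.
- **Many overlapping complexes.** Overlapping correlation clustering was introduced in [10], with hardness results and heuristics. Without an overlap bound, the least rank of an exact factorization of an $n\times n$ matrix is NP-hard to approximate within $n^{1-\varepsilon}$ [11].

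We know of no earlier constant-factor guarantee for $t\ge2$ and unbounded $m$, even with constant-factor relaxations of rank and overlap. Because of those relaxations, our result does not supersede [3–9] in their own settings. Its constants, including the exponent of the running time, are far too large for practical use.

Several tools are borrowed: the skew set-pair inequality [12], local-ratio accounting [13], filtering [14], exhaustive sampling [15], weak regularity [16], and the thresholding of a calibrated predictor [17]. The main new ingredient is the tolerance test below.

## 2 A Theoretical Analysis of the Bounded-Overlap BMF Algorithm

Constants in $O(\cdot)$ depend only on $t$, $\omega$ and fixed accuracy parameters, which we take to be rational. They never depend on $X$, $n$, $N$ or $m$. We may assume $1\le m\le tn$. A matrix is *small* if it comes with a factorization of rank $O(m)$ and overlap $O(1)$. A factorization of overlap at most one is *blocky*, and its rectangles are *blocks*. The norm $\|\cdot\|$ is the Frobenius norm.

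### 2.1 Algorithm Details of BO-BMF

The algorithm **BO-BMF** has four steps.

1. The "Tolerance-Step" finds a constant-factor solution of bounded overlap.
2. The "Rank-Step" keeps $O(m)$ of its rectangles.
3. The "Trim-Step" removes nearly all covered zeros that an optimal solution avoids.
4. The "Completion-Step" fits the remaining ones up to a small additive error.

Steps 2–4 are specified in the proofs of Lemmas 3, 5 and 6. Here we describe Step 1.

Let $X_u$ be the support of row $u$. For a tuple of rows $c=(u_1,\dots,u_k)$, let $X_c=\bigcap_bX_{u_b}$. Put

$$h=\binom{2t}{t}+1,\qquad s=t^h,\qquad q=9t^2s,\qquad D=h(h+1)^2.$$

Each row $u$ has an integer *tolerance* $\tau_u\ge0$, which is a guess of its number of corrupted entries. Write $\tau(c)=\tau_{u_1}$. The tuple $c$ is a *chain* if

$$\tau_{u_b}\le\tau(c)\quad\text{and}\quad|X_{(u_1,\dots,u_{b-1})}\setminus X_{u_b}|>(h+1)\tau(c)\qquad(2\le b\le k). \tag{2}$$

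Every single row is a chain. A row $w$ is an *extension* of $c$ if $(c,w)$ is a chain.

The following test returns either a factorization or a probability distribution on the rows.

**(T1)** If there is a chain of length $h+1$, return the uniform distribution on its rows. Otherwise all chains have length at most $h$.

**(T2)** For each length, scan the chains of that length in nondecreasing order of $\tau(c)$. Keep $c$ if $|X_c\triangle X_{c'}|>D\tau(c)$ for every previously kept $c'$ of that length. Each chain $c$ then has a kept representative $\mathrm{rep}(c)$ of the same length, with

$$\tau(\mathrm{rep}(c))\le\tau(c),\qquad|X_c\triangle X_{\mathrm{rep}(c)}|\le D\tau(c).$$

**(T3)** For each kept $c$, introduce variables $x_{cv},z_{cv}\in[0,1]$ for $v\in X_c$, and $y_{cw}\in[0,1]$ for the extensions $w$. Set $x_{cv}=0$ for $v\notin X_c$. Let $\Pi_c$ be the nonempty polytope given by

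$$x_{cv}+z_{cv}+\sum_{w:\,v\in X_w}y_{cw}\ge1\ \ (v\in X_c),\qquad\sum_wy_{cw}\le s,\qquad\sum_vz_{cv}\le(h+s)\tau(c). \tag{3}$$

Minimize $\max_v\sum_cx_{cv}$ over the product of these polytopes. If the minimum exceeds $2h^2s$, linear programming duality gives a probability vector $p$ on the columns with

$$\sum_c\mu_c>2h^2s,\qquad\text{where }\mu_c=\min_{\Pi_c}\sum_vp_vx_{cv}. \tag{4}$$

In that case, return the distribution that draws $c$ proportionally to $\mu_c$ and then draws a uniform row of $c$.

**(T4)** Otherwise use a minimizer to define

$$P_c=\{v\in X_c:x_{cv}\ge\tfrac13\},\qquad T_c=\Big\{v\in X_c:\sum_{w:\,v\in X_w}y_{cw}\ge\tfrac13\Big\}.$$

Search exhaustively for a set $I_c$ of at most $q$ extensions with $|T_c\setminus\bigcup_{w\in I_c}X_w|\le2q\tau(c)$. If the search fails for some $c$, return the distribution proportional to $(y_{cw})_w$. This vector is nonzero, because $T_c\ne\emptyset$ in that case.

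**(T5)** Define, from longer kept chains to shorter ones,

$$\hat X_c=P_c\cup\bigcup_{w\in I_c}\hat X_{\mathrm{rep}(c,w)}. \tag{5}$$

Return the matrix whose row $u$ is $\hat X_{\mathrm{rep}(u)}$. Its factorization has one rectangle for each kept $c$. The columns of this rectangle are $P_c$, and its rows are those whose expansion by eq.(5) uses $c$.

The "Tolerance-Step" starts from $\sigma=0\in\mathbb R^n$ and runs the test with $\tau_u=\lfloor\sigma_u\rfloor$. Whenever a distribution $\pi$ is returned, it sets $\sigma\leftarrow\sigma+\pi$ and repeats. Each test takes polynomial time for fixed $t$.

### 2.2 A Theoretical Analysis of BO-BMF

**Theorem 1.** *Fix $t\ge1$, $\varepsilon>0$ and $\omega\in(0,1)$. There is a constant $K$ such that, given any binary $X$ and any $m$, **BO-BMF** computes in deterministic polynomial time a factorization $M$ of rank at most $Km$ and overlap at most $K$, with*

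$$Err(M)\le(1+\varepsilon)\,Err(X^*)\qquad\text{for every }(m,t)\text{-matrix }X^*. \tag{6}$$

A factorization is *symmetric* if all its rectangles are *squares* $C\times C$, that is, if $Y=\boldsymbol A^T$. Its factors are then sets of proteins.

**Theorem 2.** *Fix $t,\varepsilon,\omega$ as above. There are a constant $K$ and a deterministic polynomial-time algorithm with the following property. Given $m$ and a symmetric binary $X$ with unit diagonal, it finds a symmetric factorization $M$ of rank at most $Km$ and overlap at most $K$. This $M$ satisfies $Err(M)\le(1+\varepsilon)Err(X^*)$ for every symmetric factorization $X^*$ of rank at most $m$ and overlap at most $t$.*

When $m=tn$, singleton complexes cover the diagonal at no cost. Theorem 2 then concerns exactly the problem of editing a graph into a union of cliques, with at most $t$ cliques per vertex.

**Corollary 1.** *Let $K$ be as in Theorem 1.*

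*(a) (Model selection.) Given $\Delta$, suppose some factorization of overlap at most $t$ has error at most $\Delta$, and let $m^*$ be the least rank of such a factorization. Without knowing $m^*$, one can find in polynomial time a factorization of rank at most $Km^*$, overlap at most $K$ and error at most $(1+\varepsilon)\Delta$.*

*(b) (Random additions and deletions.) Let $X^*$ be an $(m,t)$-matrix and $\nu>0$. Let the entries of $X$ be independent, with means at least $\omega+\nu$ on $X^*$ and at most $\omega-\nu$ elsewhere. With probability at least $1-e^{-(n+N)}$, the output of **BO-BMF** satisfies*

$$|M\triangle X^*|\le\max\Big\{\frac{2\varepsilon}{\nu}|X\triangle X^*|,\ \frac{2(n+N)}{\nu^2}\big(1+K\ln(Km+1)\big)\Big\}.$$

Part (b) needs no separation between the complexes. It estimates the clean matrix, and does not claim to identify the individual complexes.

**Proposition 1.** *Fix $t\ge14$. Unless P = NP, no polynomial-time algorithm achieves eq.(6), even with any finite factor in place of $1+\varepsilon$, if its output must have rank at most $m$. The same holds if its output must have overlap at most $t$.*

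The proofs rest on seven lemmas.

**Lemma 1.** *Let $M$ have a factorization of overlap at most $t$.*

*(a) For every set $B$ of zeros of $M$, some rectangle disjoint from $M$ contains at least $4^{-t}|B|$ entries of $B$.*

*(b) Call $(u_1,v_1),\dots,(u_k,v_k)$ a ladder if $(u_b,v_b)\notin M$ for all $b$, and $(u_a,v_b)\in M$ for all $a<b$. Every ladder has $k\le\binom{2t}{t}$.*

*(c) For $0<\theta\le1$ there is a constant $g(t,\theta)$ with this property: for every rectangle $Q$, some at most $g(t,\theta)$ rectangles of $M$ leave at most $(1+\theta)|Q\setminus M|$ entries of $Q$ uncovered.*

*Given the factorization, the objects in (a) and (c) can be found in polynomial time.*

**Proof:** (a) Colour the rectangles red or blue uniformly and independently. Take the rows whose rectangles are all red and the columns whose rectangles are all blue. Their product avoids $M$, and it contains each zero of $M$ with probability at least $4^{-t}$. The method of conditional expectations makes the choice deterministic.

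(b) The skew set-pair inequality [12] says the following. If sets $A_1,\dots,A_k,B_1,\dots,B_k$ of size at most $t$ satisfy $A_b\cap B_b=\emptyset$ for all $b$, and $A_a\cap B_b\ne\emptyset$ for $a<b$, then $k\le\binom{2t}{t}$. Apply it to the sets of factors of $u_b$ and of $v_b$.

(c) We induct on a bound $i\le t$ for the number of rectangles at each row of $Q=L\times R$. For $i=0$, no rectangles are needed, so put $g_0=0$.

For $i\ge1$, select the family $\mathcal J$ of rectangles that contain at least $\theta|R|/(2t)$ columns of $R$. Then $|\mathcal J|\le2t^2/\theta$. A row in no member of $\mathcal J$ has at least $(1-\theta/2)|R|$ zeros in $Q$. Leaving that row wholly uncovered therefore costs at most $1+\theta$ times its number of zeros.

Partition the other rows of $L$, and the columns of $R$, by their memberships in $\mathcal J$. Each of the at most $4^{|\mathcal J|}$ cells is either covered by $\mathcal J$ or disjoint from all its members. To a cell of the second kind, apply the induction hypothesis with $\mathcal J$ deleted from the factorization. This deletion preserves the zeros of the cell and leaves at most $i-1$ rectangles at each of its rows. Thus $g_i=2t^2/\theta+4^{2t^2/\theta}g_{i-1}$ rectangles suffice. Q.E.D.

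Given a comparison matrix $X^*$, call column $v$ *corrupted* in row $u$ if $v\in X_u\triangle X_u^*$. Let $e_u$ be the number of such columns. Row $u$ is *good* if $e_u\le\tau_u$, and *bad* otherwise. A chain is good if all its rows are good.

**Lemma 2.** *(a) A factorization $H_0$ returned by the test has overlap $O(1)$, and $|H_0\triangle X|=O(\sum_u\tau_u)$.*

*(b) A distribution returned by the test gives mass at least $\delta=1/(9sh)$ to the bad rows, for every $X^*$ of overlap at most $t$.*

**Proof:** (a) Every column is in at most $6h^2s$ sets $P_c$. The expansion of a row by eq.(5) is a tree with at most $q^h$ nodes. These two facts bound the overlap.

By eq.(3), a column of $X_c$ outside $P_c\cup T_c$ has $z_{cv}\ge1/3$. Hence $P_c\cup\bigcup_{w\in I_c}X_{(c,w)}$ is a subset of $X_c$ that misses at most $(3h+3s+2q)\tau(c)$ columns. Passing from a chain $c$ to its representative changes at most $D\tau(c)$ columns. All tolerances in the tree of row $u$ are at most $\tau_u$. So that row has at most $q^h(D+3h+3s+2q)\tau_u$ errors.

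(b) Fix $X^*=\bigcup_jL_j\times R_j$ of overlap at most $t$. We examine the three exits.

*Exit (T1).* Suppose the chain $(u_1,\dots,u_{h+1})$ is good. At most $(h+1)\tau(c)$ columns are corrupted in any of its rows. For each $b\ge2$, the set in eq.(2) therefore contains a column $v_b$ corrupted in none of them. The pairs $(u_b,v_b)$, $2\le b\le h+1$, form a ladder of length $h$ in $X^*$. This contradicts Lemma 1(b). So the bad rows have mass at least $1/(h+1)$.

*Exit (T3).* We construct points of $\Pi_c$ for the good kept chains such that

$$\sum_{c\text{ good}}x_{cv}\le h^2s\qquad\text{for all }v. \tag{7}$$

This implies $\sum_{c\text{ good}}\mu_c\le h^2s$. By eq.(4), the bad rows then have mass at least $1/(2h)$.

A *pattern* of $c=(u_1,\dots,u_k)$ is a tuple $J=(j_1,\dots,j_k)$ with $u_b\in L_{j_b}$ for all $b$. Put $R_J=\bigcap_bR_{j_b}$. There are at most $s$ patterns, and their sets $R_J$ have union $\bigcap_bX^*_{u_b}$. Call $J$ *shared* if $c$ has a good extension $w$ with $R_J\subseteq X_w^*$, and *private* otherwise.

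- For each shared pattern, choose one such $w$ and set $y_{cw}=1$.
- Set $x_{cv}=1$ if $v\in X_c\cap R_J$ for some private $J$.
- Set $z_{cv}=1$ if $v\in X_c$ is corrupted in a row of $c$ or in a chosen $w$.

With all other variables zero, eq.(3) holds. Each column lies in $R_J$ for at most $t+\dots+t^h\le hs$ tuples $J$. So eq.(7) follows once we show that each $J$ is private for at most $h$ good kept chains.

Suppose $J$ is private for $c_1,\dots,c_{h+1}$. These chains have the same length, and we list them in the order in which they were kept. Let $\alpha=h(h+1)$, so that $D=(h+1)\alpha$.

For $a<b$, each row $w$ of $c_a$ is good, has $\tau_w\le\tau(c_b)$, and satisfies $R_J\subseteq X_w^*$. Since $J$ is private for $c_b$, this $w$ is not an extension of $c_b$. Hence $|X_{c_b}\setminus X_w|\le(h+1)\tau(c_b)$, and summing over $w$ gives

$$|X_{c_b}\setminus X_{c_a}|\le\alpha\tau(c_b)\qquad(a<b). \tag{8}$$

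The separation in (T2) now yields $|X_{c_{b-1}}\setminus X_{c_b}|>h\alpha\tau(c_b)$ for $b\ge2$. From this set, discard the columns missing from some $X_{c_a}$ with $a<b-1$. By eq.(8), there are at most $(h-1)\alpha\tau(c_b)$ of them. Also discard the at most $\alpha\tau(c_b)$ columns corrupted in a row of $c_1,\dots,c_b$.

Some column $v_b$ remains. Choose a row $w_b$ of $c_b$ with $v_b\notin X_{w_b}$. Then $(w_b,v_b)$, $2\le b\le h+1$, is a ladder of length $h$ in $X^*$, again a contradiction.

*Exit (T4).* We show that $I_c$ exists whenever the bad rows have total $y_c$-weight at most $1/9$. A failed search thus gives the bad rows mass more than $1/(9s)$.

The good extensions satisfy $\sum_wy_{cw}e_w\le s\tau(c)$. So, apart from at most $9s\tau(c)$ exceptional columns, each column is corrupted in good extensions of total weight at most $1/9$. Every nonexceptional $v\in T_c$ therefore has

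$$\sum_{w\text{ good}:\ v\in X_w^*}y_{cw}\ge\tfrac13-\tfrac19-\tfrac19=\tfrac19.$$

Hence $v\in R_j$ for some $j$ such that the good extensions in $L_j$ weigh at least $1/(9t)$. The sum of these weights over all $j$ is at most $ts$, so at most $9t^2s=q$ indices qualify. Choose one good extension from each qualifying $L_j$. In $X^*$, the chosen rows cover all nonexceptional columns of $T_c$. In $X$, they miss at most $(9s+q)\tau(c)\le2q\tau(c)$ columns of $T_c$. Q.E.D.

**Lemma 3.** *The "Tolerance-Step" and "Rank-Step" find in polynomial time a small $H$ such that $|H\triangle X|\le C|X\triangle X^*|$ for every $(m,t)$-matrix $X^*$, where $C=C(t)$.*

**Proof:** Let $E=|X\triangle X^*|$. Row $u$ is bad exactly when $\sigma_u<e_u$. While bad, it receives total mass at most $e_u+1\le2e_u$ if $e_u\ge1$, and none if $e_u=0$. By Lemma 2(b), there are at most $2E/\delta$ updates, which is polynomially many. So $\sum_u\tau_u\le2E/\delta$ at termination. The resulting $H_0$ has overlap at most $K_0=O(1)$ and satisfies $|H_0\triangle X|=O(E)$.

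Apply Lemma 1(c) to $H_0$, with $\theta=1$ and with $Q$ running over the rectangles of $X^*$. This gives at most $gm$ rectangles of $H_0$, where $g=g(K_0,1)$, that miss at most $2t|X^*\setminus H_0|$ entries of $X^*$. They therefore miss $O(E)$ entries of $H_0$.

Let $S$ range over the rectangles of $H_0$. It follows that the linear program

$$\min\sum_{e\in H_0}b_e\quad\text{subject to}\quad b_e+\sum_{S\ni e}a_S\ge1,\quad\sum_Sa_S\le gm,\quad a,b\ge0$$

has value $O(E)$. The "Rank-Step" solves it and keeps the rectangles with $a_S\ge1/(2K_0)$. At most $2K_0gm$ are kept, and every lost entry has $b_e\ge1/2$. Q.E.D.

The next lemma is a noisy counterpart of the one-step convergence in [1]. It uses a single row update and a single column update, started from a seed of constant size.

**Lemma 4.** *Fix $\gamma>0$. Given a rational matrix $W$ and nonnegative rational prices $p$ on its rows and columns, put*

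$$G(L,R)=\langle W,L\times R\rangle-\gamma|L||R|-p(L)-p(R).$$

*In polynomial time one can find $(\hat L,\hat R)$ such that, for all $(L,R)$,*

$$G(\hat L,\hat R)\ge G(L,R)-2\gamma|L||R|-\gamma\|W_R\|^2, \tag{9}$$

*where $W_R$ consists of the columns of $W$ in $R$.*

**Proof:** Let $k=\lceil1/(4\gamma^2)\rceil$. Try every $k$-tuple of columns and every $\rho\in\{1,\dots,N\}$. Let $\hat f_u$ be the average of row $u$ over the tuple. Set $\hat L=\{u:\hat f_u>2\gamma+p_u/\rho\}$, and choose $\hat R$ to maximize $G(\hat L,\cdot)$, column by column. Return the best pair found, or $(\emptyset,\emptyset)$ if that is better.

Eq.(9) is clear for $R=\emptyset$. Otherwise take $\rho=|R|$ and draw the tuple uniformly from $R^k$. Let $f_u$ be the average of row $u$ over $R$. Put $a_u=f_u-\gamma-p_u/\rho$ and $d_u=\hat f_u-f_u$. Then $u\in\hat L$ exactly when $a_u+d_u>\gamma$. Since $|d_u|-\gamma\le d_u^2/(4\gamma)$, in either case we have

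$$a_u\mathbf 1[u\in\hat L]\ge\max\{a_u-2\gamma,0\}-\frac{d_u^2}{4\gamma}.$$

Summing over $u$ and multiplying by $\rho$ gives

$$G(\hat L,R)\ge G(L,R)-2\gamma|L||R|-\frac{\rho}{4\gamma}\sum_ud_u^2.$$

Finally, $\mathbb E\sum_ud_u^2\le\|W_R\|^2/(\rho k)$, so some tuple gives eq.(9). Q.E.D.

**Lemma 5.** *Fix $\eta>0$. From a small $H$, the "Trim-Step" finds in polynomial time a small $H^-\subseteq H$ such that $|H\setminus H^-|=O(|H\setminus X|)$ and, for every $X^*$ of overlap at most $t$,*

$$|H^-\setminus(X\cup X^*)|\le\eta\,(|H\setminus X|+|H\setminus X^*|).$$

**Proof:** Treat each rectangle $S$ of $H$ separately, and put $z=|S\setminus X|$. If $z=0$, leave $S$ unchanged. Otherwise let $W$ be the indicator matrix, on $S$, of the zeros of $X$ not yet cut out. Apply Lemma 4 with zero prices. If the value found is at least $\gamma z$, cut that rectangle out of $S$ and repeat.

Each cut removes at least $\gamma z$ new zeros, and these make up at least a fraction $\gamma$ of its area. So there are at most $1/\gamma$ cuts, of total area at most $z/\gamma$. Grouping the rows by the cuts they meet expresses the remainder of $S$ as at most $2^{1/\gamma}$ rectangles. Let $H^-$ be the union of all remainders. It is small and satisfies the first bound.

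At termination, eq.(9) gives $\langle W,Q\rangle\le3\gamma|Q|+2\gamma z$ for every rectangle $Q\subseteq S$. By Lemma 1(a), some rectangle $Q\subseteq S\setminus X^*$ contains a fraction $4^{-t}$ of the uncut entries of $S\setminus(X\cup X^*)$. These entries therefore number at most $3\gamma4^t(|S\setminus X^*|+z)$. Sum over $S$, use the bounded overlap of $H$, and take $\gamma$ small enough. Q.E.D.

**Lemma 6.** *Fix $t$ and $\eta>0$. Given $X$ and $m$, the "Completion-Step" finds in polynomial time a small $M$ with $Err(M)\le Err(X^*)+\eta|X|$ for every $(m,t)$-matrix $X^*$.*

**Proof:** Put $\Phi=|X|$. We may assume that $\Phi>0$ and that $X^*$ is optimal. Comparison with the zero matrix gives $|X^*|\le\Phi/\omega$. Choose $\gamma$ with $1/\gamma$ an integer and $2^{t^2}(8+t)\gamma/\omega\le\eta/2$. Put $k=m/\gamma$.

*Finding a correlated blocky matrix.* Let $W$ have entries in $[-1,1]$ and $\|W\|^2\le\Phi$. Start with $\hat B=\emptyset$. Price each row and column by its number of ones in $\hat B$, and apply Lemma 4. If the value found is at least $\gamma\Phi/k$, remove the rows $\hat L$ and columns $\hat R$ from the existing blocks, insert the block $\hat L\times\hat R$, and repeat.

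The prices pay for all entries removed. So each insertion increases $\langle W-\gamma,\hat B\rangle$ by at least $\gamma\Phi/k$. This quantity never exceeds $\|W\|^2/(4\gamma)$. Hence there are at most $k/(4\gamma^2)$ insertions, and at most that many blocks. Also $\langle W,\hat B\rangle\ge\gamma|\hat B|$, so $|\hat B|\le\Phi/\gamma^2$ by Cauchy–Schwarz.

The final prices total $2|\hat B|$. Summing eq.(9) over the blocks of any blocky $B$ with at most $k$ blocks gives

$$\langle W,B\rangle\le3\gamma|B|+2|\hat B|+2\gamma\Phi. \tag{10}$$

*Regularization.* Maintain a list $B_1,\dots,B_r$ of blocky matrices, initially empty. Membership in them partitions the entries into at most $2^r$ *atoms*. On each atom, let $F$ equal the average of $X$ over that atom.

Run the procedure above for $W=X-F$ and for $W=F-X$. If either output has $|\hat B|\ge\gamma\Phi$, append it to the list and repeat. Since $F$ is the orthogonal projection of $X$ onto the functions constant on atoms, this lowers $\|X-F\|^2$ by at least $\langle W,\hat B\rangle^2/|\hat B|\ge\gamma^3\Phi$. The process thus stops with $r\le\gamma^{-3}$. By eq.(10), it ends with

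$$|\langle X-F,B\rangle|\le4\gamma(|B|+\Phi)\quad\text{for all blocky }B\text{ with at most }k\text{ blocks}. \tag{11}$$

*Truncation.* Suppose some blocks of a blocky matrix lie in a rectangle $Q$ and have areas $a_1\ge a_2\ge\cdots$. Cauchy–Schwarz gives $\sum_i\sqrt{a_i}\le\sqrt{|Q|}$. Hence $\sqrt{a_i}\le\sqrt{|Q|}/\ell$ for $i>\ell$, and

$$\sum_{i>\ell}a_i\le|Q|/\ell. \tag{12}$$

*Comparison with $X^*$.* Number the factors of $X^*$ at each row and at each column. For $a,b\le t$, the entries $(u,v)$ for which the $a$-th factor of $u$ is the $b$-th factor of $v$ form a blocky matrix. These $t^2$ matrices have union $X^*$, and their intersections are blocky. By inclusion–exclusion, $X^*$ is a signed sum of fewer than $2^{t^2}$ blocky matrices whose blocks lie inside rectangles of $X^*$.

By eq.(12) with $\ell=1/\gamma$, each of these can be reduced to $k$ blocks by dropping at most $\gamma t|X^*|$ entries. Eq.(11) then gives

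$$|\langle X-F,X^*\rangle|\le2^{t^2}(8+t)\gamma\Phi/\omega\le\eta\Phi/2.$$

Let $M'=\{F>\omega\}$. This is a union of atoms, and $|M'|\le\Phi/\omega$. Moreover,

$$\langle\omega-X,M'\rangle=\langle\omega-F,M'\rangle\le\langle\omega-F,X^*\rangle\le\langle\omega-X,X^*\rangle+\eta\Phi/2.$$

So $Err(M')\le Err(X^*)+\eta\Phi/2$.

*Conversion to a factorization.* Put $\zeta=\eta2^{-\gamma^{-3}}/4$. Each atom of $M'$ has the form $B_T\setminus\bigcup_{i\notin T}B_i$. Here $B_T=\bigcap_{i\in T}B_i$, and $B_\emptyset$ is the all-ones matrix.

Repeated use of Lemma 1(a) gives $O(1)$ rectangles that avoid $\bigcup_{i\notin T}B_i$ and cover all but $\zeta\Phi$ entries of the atom. Next, $O(m)$ blocks of $B_T$ cover all but $\zeta\Phi$ entries of $B_T$. This is trivial for $T=\emptyset$. Otherwise it follows from eq.(12), applied inside the $O(m)$ blocks of some $B_i$ with $i\in T$, since $|B_i|\le\Phi/\gamma^2$.

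Intersecting these blocks with those rectangles gives a small subset of the atom that misses at most $2\zeta\Phi$ entries. The union $M$ over all atoms of $M'$ is small, and $|M\triangle M'|\le\eta\Phi/2$. Q.E.D.

**Proof of Theorem 1:** Let $X^*$ be optimal, $E=|X\triangle X^*|$ and $\kappa=\min\{\omega,1-\omega\}$. Then $\kappa E\le Err(X^*)$.

Take $H$ from Lemma 3, and apply Lemma 5 with accuracy $\varepsilon\kappa/(4C+2)$. With $X'=X\setminus H^-$, we obtain

$$|H^-\setminus(X\cup X^*)|\le\varepsilon\kappa E/2,\qquad|X'|\le C'E$$

for a constant $C'$. Put $\eta=\varepsilon\kappa/(4C')$.

By Lemma 1(a), for a constant $r$ there are rectangles $Z_1,\dots,Z_r$ that avoid $H^-$ and cover all but $\eta|X'|$ entries of $X'$. The matrix $X^{**}=X^*\cap\bigcup_iZ_i$ is an $(rm,rt)$-matrix, and

$$Err_{X'}(X^{**})\le\omega|X^*\setminus(H^-\cup X)|+(1-\omega)|X\setminus X^*|+\eta|X'|.$$

Apply Lemma 6 to $X'$ with parameters $rm$, $rt$ and $\eta$, obtaining $M_1$. The output $M=H^-\cup M_1$ is small, and

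$$\begin{aligned}Err_X(M)&\le\omega|H^-\setminus X|+Err_{X'}(M_1)\\&\le Err_X(X^*)+\omega|H^-\setminus(X\cup X^*)|+2\eta|X'|\\&\le Err_X(X^*)+\varepsilon\kappa E.\end{aligned}$$

This proves eq.(6). Q.E.D.

For Theorem 2, we first enclose almost all the ones that an optimal solution covers in a family of squares.

**Lemma 7.** *Fix $\eta\in(0,1)$. Given a symmetric $X$ and integers $m,E$, one can find in polynomial time a small symmetric factorization $H^+$ with the following property. If $X^*$ is a symmetric factorization of rank at most $m$ and overlap at most $t$, and $|X\triangle X^*|\le E$, then*

$$|H^+\triangle X|=O(E),\qquad|(X\cap X^*)\setminus H^+|\le\eta E.$$

**Proof:** We first achieve this with rectangles. Put $\beta=\eta/6$ and start with $H$ from Lemma 3. We maintain that $H$ is small, $|X\setminus H|\le CE$ and $|H\setminus X|=O(E)$.

Apply Theorem 1 to $X$, with rank and overlap bounds large enough to admit $H\cup X^*$ as a comparison matrix. Choose the weight so that a covered zero costs $\lambda$ times as much as an uncovered one. Here $\lambda$ is a constant small enough that $\lambda(|H\setminus X|+E)\le\beta E$. With accuracy $\beta/(C+\beta)$, the output $H'$ satisfies

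$$|X\setminus H'|+\lambda|H'\setminus X|\le|X\setminus H|-|(X\cap X^*)\setminus H|+2\beta E.$$

If $|X\setminus H'|<|X\setminus H|-\beta E$, replace $H$ by $H'$ and repeat. There are at most $C/\beta$ replacements, so all constants remain bounded. We impose this cap even if no $X^*$ as in the statement exists. At termination,

$$|H\triangle X|=O(E),\qquad|(X\cap X^*)\setminus H|\le3\beta E=\eta E/2.$$

We now replace each rectangle $S=L\times R$ of $H$ by squares. Let $K_1=O(1)$ bound the overlap of $H$, and let $C_j^*$ be the complexes of $X^*$. Write $C^2=C\times C$, and put

$$a_S=|S\setminus X^*|+\sum_j\big|(C_j^*\cap(L\cup R))^2\setminus H\big|.$$

Then $\sum_Sa_S\le2K_1t|H\triangle X^*|=O(E)$. Fix a constant $\theta$, with $1/\theta$ an integer, so small that this bound gives $4\theta\sum_Sa_S\le\eta E/2$. Let $g$ be an integer at least $g(t,\theta)$ and $g(K_1,1)$.

A *plan of size $k$* consists of sets $C_1,\dots,C_k\subseteq L\cup R$ and matrices $H_1,\dots,H_k$, each a union of at most $g$ rectangles of $H$. Its cost is

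$$\Big|S\setminus\bigcup_iC_i^2\Big|+\theta\sum_i|C_i^2\setminus H_i|.$$

Let $f(k)$ be the least cost. Empty sets are allowed, so $f$ is nonincreasing.

For constant $k$, an optimal plan can be found in polynomial time. First enumerate the $H_i$. Their rectangles, together with $L$ and $R$, divide the vertices into $O(1)$ classes. The cost depends only on how many vertices of each class have each membership pattern in $C_1,\dots,C_k$. These counts can also be enumerated.

By Lemma 1(c), some $g$ complexes of $X^*$, restricted to $L\cup R$, cover all but $\theta|S\setminus X^*|$ entries of $S\cap X^*$. Apply Lemma 1(c) again, to $H$ and each of their squares, to get $H_i$ with $|C_i^2\setminus H_i|\le2|C_i^2\setminus H|$. Call the result the *true plan*. It shows that $f(g)\le2a_S$.

By telescoping, some $k\in\{g,2g,\dots,g/\theta\}$ has $f(k)-f(k+g)\le\theta f(g)$. Select an optimal plan of that size, and let $b_S$ be the number of entries of $S\cap X^*$ that it leaves uncovered. Appending the true plan shows that

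$$f(k+g)\le f(k)-b_S+2\theta a_S.$$

Hence $b_S\le4\theta a_S$. Also, the selected squares contain at most $f(k)/\theta\le2a_S/\theta$ entries outside $H$.

Let $H^+$ consist of the selected squares for all $S$. It is small. Summing over $S$ gives $|H^+\setminus X|=O(E)$ and $|(X\cap X^*)\setminus H^+|\le\eta E$. The latter also gives $|X\setminus H^+|\le(1+\eta)E$. Q.E.D.

**Proof of Theorem 2:** Let $X^*$ be an optimal symmetric factorization. We run the construction below for every $E\in\{0,\dots,n^2\}$ and keep the best output, so assume $E=|X\triangle X^*|$. Fix a small $\eta>0$, take $H^+$ from Lemma 7, and put $\tilde X=X\cap H^+$.

Apply Theorem 1 to $\tilde X$ with accuracy $\eta$, obtaining $M_0$. By eq.(1) and the symmetry of $\tilde X$, the errors of $M_0\cap M_0^T$ and $M_0\cup M_0^T$ against $\tilde X$ average to that of $M_0$. Let $U$ be the better of the two, intersected with $H^+$. The intersection removes only zeros of $\tilde X$. So $U$ is a symmetric matrix with $Err_{\tilde X}(U)\le(1+\eta)Err_{\tilde X}(X^*)$. By eq.(1),

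$$\begin{aligned}Err_X(U)&=Err_{\tilde X}(U)+(1-\omega)|X\setminus H^+|,\\Err_{\tilde X}(X^*)&=Err_X(X^*)-(1-\omega)|X\setminus H^+|+|(X\cap X^*)\setminus H^+|.\end{aligned}$$

Therefore

$$Err_X(U)\le(1+\eta)\big(Err_X(X^*)+\eta E\big). \tag{13}$$

All of $M_0$, $M_0^T$, $H^+$ and $U$ differ from $X$ in $O(E)$ entries.

If $M'$ and $M''$ are small and $\theta>0$ is fixed, then $M'\cap M''$ has a small subset that misses at most $\theta|M'\setminus M''|$ entries. To see this, apply Lemma 1(c) to $M''$ inside each rectangle of $M'$, and intersect the chosen rectangles with that rectangle. Using this at most twice gives a small $U'\subseteq U$ with $|U\setminus U'|\le\eta E$, each of whose rectangles lies in a square of $H^+$.

Greedily colour the vertices with $\ell$ colours so that at most a fraction $1/\ell$ of the off-diagonal entries of $H^+\setminus U$ are monochromatic. For a large constant $\ell$, at most $\eta E$ entries are of this kind. Replace each rectangle $L\times R$ of $U'$ by the $\ell^2$ squares $(L_a\cup R_b)^2$, where $L_a$ and $R_b$ are the colour classes of $L$ and $R$.

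The result $M$ is a small symmetric factorization containing $U'$. Since $U$ is symmetric, every entry of $M\setminus U$ is a monochromatic entry of $H^+$. The diagonal entries among these are ones of $X$ and do no harm. Thus $Err_X(M)\le Err_X(U)+2\eta E$. Together with eq.(13) and $E\le Err_X(X^*)/\kappa$, this proves the theorem for small enough $\eta$. Q.E.D.

**Proof of Corollary 1:** (a) Try $m=0,1,\dots,tn$, using the zero matrix for $m=0$. Stop at the first output with error at most $(1+\varepsilon)\Delta$. This happens at some $m\le m^*$.

(b) Fix $M$ and put $d=|M\triangle X^*|$. By eq.(1), $Err(M)-Err(X^*)$ is a sum of $d$ independent terms. Each has mean at least $\nu$ and range of length one. By Hoeffding's inequality, the sum is at most $\nu d/2$ with probability at most $e^{-\nu^2d/2}$.

There are at most $(Km+1)^{K(n+N)}$ possible $(Km,K)$-matrices. So, with the stated probability, the sum exceeds $\nu d/2$ for every such matrix whose $d$ exceeds the second term of the maximum. For the output of **BO-BMF**, the sum is at most $\varepsilon|X\triangle X^*|$. Q.E.D.

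**Proof of Proposition 1:** An algorithm with a finite factor must return zero error whenever the optimum is zero. We use Orlin's gadget [18]. To *mark* a one at $(u,v)$, add a new row $u'$ and a new column $v'$, and fill $\{u,u'\}\times\{v,v'\}$ with ones. Every all-ones rectangle through $(u',v')$ lies in this $2\times2$ rectangle.

*Rank.* It is NP-hard to decide whether the vertices of a cubic graph can be partitioned into at most $k$ cliques [19]. For a cubic graph on $n_0$ vertices, take its adjacency matrix with unit diagonal, and mark all $3n_0$ off-diagonal ones. A partition into $k$ cliques gives an exact factorization of rank $k+3n_0$ and overlap 4.

Conversely, any exact factorization spends $3n_0$ rectangles on the entries $(u',v')$, and these contain no original diagonal entry. The original diagonal entries in any other rectangle index a clique. So rank $k+3n_0$ yields a cover, and hence a partition, by at most $k$ cliques.

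*Overlap.* View the matrix as a bipartite graph, and leave the rank unrestricted. We first show how to lower the *capacity* of a vertex $x$, meaning the number of rectangles available to it. The counting follows the link between star covers and orientations [20].

Join $x$ by one edge to a fresh copy $\Gamma$ of a fixed $(2t-2)$-regular bipartite graph without 4-cycles, on $n_1$ vertices. All rectangles using an edge of $\Gamma$ are stars. In an exact factorization of overlap at most $t$, assign each edge of $\Gamma$ to one star containing it. Since $2t-2>t$, every vertex of $\Gamma$ is the centre of a star with at least two assigned edges.

A star with $j$ assigned edges contains at least $j+1$ vertices of $\Gamma$. So the stars use at least $(t-1)n_1+n_1$ memberships in $\Gamma$, which is all that are available. Hence these $n_1$ stars are the only rectangles that meet $\Gamma$. One of them covers the joining edge. It costs $x$ one membership and covers no original entry. Conversely, an Eulerian orientation of $\Gamma$ gives such a cover. By attaching several copies, we can impose any capacity in $\{1,\dots,t\}$.

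Marking $(u,v)$ and giving $u',v'$ capacity one forces the $2\times2$ rectangle. If we also raise the capacities of $u$ and $v$ by one, the entry $(u,v)$ becomes *optional*: other rectangles may cover it but need not.

Now reduce from 3-SAT with three distinct variables per clause and at most four occurrences per variable, which is NP-complete [21]. Create a column of capacity one for each variable and for each occurrence. Call two columns *compatible* if they belong to the same variable and are not occurrences of opposite signs.

- Each column has its own row of capacity one. This row has a required one at that column and optional ones at the compatible columns.
- Each clause has a row of capacity five. It has required ones at its three variables and its three occurrences, and optional ones at the other columns of those variables.

All other entries are zero. After the optional entries are implemented, no capacity exceeds 14.

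In a feasible cover, each column lies in one rectangle, which contains that column's own row. So columns that share a rectangle are compatible. Among the six required columns of a clause, two must share a rectangle, and these must be a variable and its occurrence. Setting each variable according to the occurrences in its rectangle therefore satisfies the formula.

Conversely, take a satisfying assignment. Group each variable with its true occurrences, and leave the other columns as single groups. Pair each group with the rows that have a required one in it. This gives a feasible cover. Q.E.D.
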